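# Luck Needs Bad Luck: What Ranked Validation Errors Reveal about a Post-Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is a theoretical study of Post-Selection, the choice of the luckiest of $n$ networks on a validation set of size $N$. Weng asks authors to report the average and five percentage positions of all $n$ validation errors. What do these numbers guarantee about the luckiest network in a future test? We prove that its expected test error is at most the expected *midpoint of the best and worst validation errors*, plus $3\log n/(4N)$ and a fraction $1/\sqrt N$ of the range. The networks may be arbitrarily dependent. The coefficient $3/4$ cannot be lowered to $0.39$. For very large $n$, the midpoint gives way to a logistic law, which pure guessing attains up to a constant. When $1\ll\log n\ll N$, we determine exactly which histograms of errors are compatible with a given amount of luck. The average and the three quartiles add nothing to the two extremes. Does the guarantee survive cross-validation? It does if the worst error is recorded in each fold, and it fails if the folds are averaged first.

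## I. Introduction

A Post-Selection trains $n$ networks and keeps the one with the smallest validation error. That error tends to be smaller than the error of the same network in a future test. We call the difference *luck*.

Weng [1] argued that the remaining networks must not be hidden. He asked for their average error and for the 0%, 25%, 50%, 75% and 100% positions of their ranked errors. His Lost-Luck Theorem says that the luckiest network falls back to the average in a future test. This cannot hold in general, as one perfect network and one useless network show. The proposed report nevertheless raises a precise question.

How much luck can be concealed behind an honest report of the ranked errors?

The union bound limits the expected luck to $\sqrt{\log n/(2N)}$ and ignores the report. Langford and McAllester [3] used the histogram of errors to discount networks far behind the winner. Zrnic and Fithian [4] did so with their zoom correction. Andrews, Kitagawa and McCloskey [5] conditioned on the selection, which is most effective when the winner has a clear lead. See [6], [7] for recent work on the winner's bias.

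Given only the scores, the bounds of [3], [4] still charge order $\sqrt{\log n/N}$ when all scores lie in a narrow band. We show that a narrow band is itself evidence of little luck.

This paper has three new results.

(1) *At most about half the range is lost.* The luckiest network falls back no farther than the midpoint, up to a remainder of the optimal order $\log n/N$. We also determine, up to a constant in the exponent, how many networks are needed to fall back farther.

(2) *Luck leaves a trail.* The logarithm of the histogram of errors must lie above a parabola determined by the luck. At the leading scale there is no other constraint.

(3) *Averaging over folds erases the trail.* All cross-validated errors can nearly coincide while the winner is much worse than any of them.

The main tool compares the largest good luck with the largest bad luck through a Gaussian intermediary. The softmax method of Chatterjee [8] and of Chernozhukov, Chetverikov and Kato [9] would give a remainder of order $(\log n/N)^{2/3}$. Sharp Gaussian approximations over rectangles have recently appeared [10], [11], and we claim no novelty for the order of our Gaussian comparison. What we need from it are small explicit constants and no lower bound on the variances. One of its two constants is optimal.

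Result (2) adapts an argument of Chatterjee, Dembo and Ding [12], whose theorem gives the corresponding count for upper level sets of centered Gaussian fields. Here the errors are not Gaussian, and their means are unequal and unknown.

No experiments are presented. Sections II and III describe Post-Selection and the reports. Section IV proves result (1), Section V result (2), and Section VI result (3). Section VII discusses practical issues, and Section VIII concludes.

## II. Post-Selection and Luck

There are $n\ge2$ classifiers, called networks. They may depend in any way on a fit set $F$ and on random seeds, on which we condition. The validation set $V$ consists of $N$ independent examples from the test distribution, independent of the networks.

A random example has an *error pattern* $f\in\{0,1\}^n$, where $f_j=1$ if network $j$ misclassifies it. The law of $f$ is arbitrary. The vector of test errors is $e=\mathbb Ef$. The vector $v$ of validation errors is the average of the $N$ patterns in $V$. The luckiest network $J$ minimizes $v_j$, with ties broken in any way. Write
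$$H=\log n,\qquad S=N(v-e),$$
$$v_-=\mathbb E\min v,\qquad v_+=\mathbb E\max v,\qquad r=v_+-v_-,$$
where $\max$ and $\min$ are taken over coordinates. By Jensen's inequality,
$$v_-\le\min e\le\max e\le v_+ .\tag{1}$$
If $r>0$, define
$$\theta=\frac{\mathbb Ee_J-v_-}{r}\in[0,1],\qquad \gamma=\frac{H}{Nr}.$$
Thus $\theta$ is the fraction of the reported range through which the luckiest network falls back in a future test.

We use the standard inequalities of Hoeffding, Bernstein and McDiarmid [13].

## III. Reporting Protocols

We consider three reports: the two extreme errors, the five positions together with the average, and the entire histogram.

To see why the worst error matters, suppose for a moment that $S$ and $-S$ have the same law. Since $2e_J-v_J\le\max(e-S/N)$, we would get
$$2\,\mathbb Ee_J-v_-\le\mathbb E\max(e+S/N)=v_+,$$
that is, $\theta\le1/2$.

Validation errors do not have this symmetry, and the conclusion can fail. Take a huge number of networks that guess among $Q$ labels, in the spirit of Weng's Pure-Guess Nearest Neighbor [2]. The best has validation error $0$ and the worst has validation error $1$, but $\theta=1-1/Q$. The task is therefore to measure how many networks such an asymmetry requires.

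## IV. Half-Lost-Luck Theorem

Put
$$\psi(u)=\exp(u)-1-u,\qquad L_\tau(x)=\tau\log\sum_j\exp(x_j/\tau).$$
Then $\max x\le L_\tau(x)\le\max x+\tau H$. We interpret $\psi(\pm u)/u$ as $0$ at $u=0$.

### A. Poisson Sample Size

Let $f^{(1)},f^{(2)},\dots$ be independent patterns and $K_t$ an independent Poisson process of rate one. Set $Y_t=\sum_{i\le K_t}f^{(i)}-te$. We first show that, for every $b\in\mathbb R^n$ and either sign,
$$\big|\mathbb E\max(b\pm Y_N)-\mathbb E\max(b\pm S)\big|\le r\sqrt N.\tag{2}$$

Let $S_m=\sum_{i\le m}(f^{(i)}-e)$ and $U(m)=\mathbb E\max(b\pm S_m)$. The function $U$ is nondecreasing by Jensen's inequality. Exchangeability gives $\mathbb E[S_m\mid S_{m'}]=(m/m')S_{m'}$ for $m\le m'$. Hence $U(m)$ is at most $\mathbb E\max(b\pm(m/N)S)$ for $m\ge N$, and at least this quantity for $m\le N$. By (1), $\mathbb E\max(\pm S)\le Nr$. Therefore
$$-(N-m)_+\,r\le U(m)-U(N)\le(m-N)_+\,r,$$
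and $|\mathbb EU(K_N)-U(N)|\le r\sqrt N/2$.

Next, $Y_N=S_{K_N}+(K_N-N)e$. By (1), all coordinates of $e$ are within $r/2$ of one constant. That constant contributes zero to the expected maximum, and the remainder contributes at most $r\sqrt N/2$. This proves (2).

For a differentiable function $W$, write
$$R_W(x;a)=W(x+a)-W(x)-\nabla W(x)\cdot a .$$
The generator of $\pm Y$ maps $W$ to $\mathbb E R_W(x;\pm f)$.

### B. An Unequal Mirror

Fix $\beta>0$, and put $\lambda=(\exp\beta-1)/\beta$ and $L=L_{1/\beta}$. For a point $x$ and a pattern $f$, let
$$\Lambda(\omega)=\log\sum_j\partial_jL(x)\exp(\omega f_j).$$
Since $f_j\in\{0,1\}$, we have $|\Lambda'''|\le\Lambda''$. Integration gives
$$\beta R_L(x;-f)\le\Lambda''(0)\psi(\beta),\qquad \beta R_L(x;\lambda f)\ge\Lambda''(0)\psi(-\lambda\beta).$$

The inequality $\psi(\beta)\le\psi(-\lambda\beta)$ is equivalent to $\exp(1-\exp\beta)\ge1-\beta$. This is trivial for $\beta\ge1$. For $\beta<1$ it follows by comparing the power series of $\exp\beta-1$ and $-\log(1-\beta)$.

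Thus $R_L(x;-f)\le R_L(x;\lambda f)$. If $Y'$ is an independent copy of $Y$, then $\mathbb EL(b-Y_t+\lambda Y'_{N-t})$ is nonincreasing in $t$. Consequently,
$$\mathbb E\max(b-Y_N)\le\mathbb E\max(b+\lambda Y_N)+H/\beta.\tag{3}$$
The last term diverges as $\lambda\to1$, so the equal mirror needs another argument.

### C. A Gaussian Intermediary

Let $G_t$ be centered Gaussian with covariance $t\,\mathbb Eff^{\mathsf T}$. Fix $\eta>0$ and define
$$\phi(t,y)=\mathbb EL_\eta(y+G_t),\quad p=\nabla\phi,\quad A=\nabla^2\phi,\quad M=\operatorname{diag}(p)^{-1}A .$$
Then $\partial_t\phi=\frac12\mathbb Ef^{\mathsf T}Af$. We omit $t$ when it is fixed.

With $\pi=\nabla L_\eta(y+G_t)$, we have $p=\mathbb E\pi$ and $A=\eta^{-1}\mathbb E[\operatorname{diag}\pi-\pi\pi^{\mathsf T}]$. Hence $M$ has negative off-diagonal entries, zero row sums, and $M_{jj}\le1/\eta$. It is self-adjoint for $\langle a,c\rangle=\sum_jp_ja_jc_j$, and $0\le M\le1/\eta$.

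Prékopa's theorem [14] says that marginals of log-concave functions are log-concave. Each $\partial_jL_\eta$ is log-concave, and therefore so is each $p_j$. Since $M$ is the Jacobian of $\log p$,
$$p_j(y+c)\le p_j(y)\exp\big((Mc)_j\big).$$
Let $c\ge0$ and $u=Mc$. Integrating along the segments from $y$ to $y\pm c$ gives
$$R_\phi(y;c)\le\sum_jp_jc_j\frac{\psi(u_j)}{u_j},\qquad R_\phi(y;-c)\ge\sum_jp_jc_j\frac{\psi(-u_j)}{u_j}.\tag{4}$$

For $\kappa>-\eta$, consider the map
$$y\mapsto x=y+\kappa\log p(t,y).$$
Its Jacobian $I+\kappa M$ is invertible. It is proper, because $\log p_j=(y_j-\max y)/\eta+O(1)$ uniformly in $y$. A proper local diffeomorphism of $\mathbb R^n$ is a diffeomorphism, so we may define $W(t,x)=\phi(t,y)$.

Since $\sum_jp_j\,d\log p_j=0$, differentiation gives the first two identities below. The third is a direct substitution.
$$\nabla W(t,x)=p(t,y),\qquad\partial_tW(t,x)=\tfrac12\mathbb Ef^{\mathsf T}A(t,y)f,\qquad W(0,\cdot)=L_{\eta+\kappa}.\tag{5}$$

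The function $W$ is an inf- or sup-convolution, a device familiar from viscosity solutions. With $\tau=|\kappa|$, all $x',y'$ satisfy
$$W(x')\le\phi(y')+L_\tau(x'-y')\qquad(\kappa>0),\tag{6}$$
$$W(x')\ge\phi(y')-L_\tau(y'-x')\qquad(\kappa<0).\tag{7}$$
To check this, let $y$ correspond to $x'$. The right side of (6) is convex in $y'$, and it has a critical point at $y$ with value $\phi(y)$. For (7), two applications of Jensen's inequality, the second using $\tau<\eta$, give
$$\phi(y')-\phi(y)\le\eta\log\sum_jp_j\exp\frac{y'_j-y_j}{\eta}\le\tau\log\sum_jp_j\exp\frac{y'_j-y_j}{\tau}=L_\tau(y'-x').$$

### D. The Effect of One Example

We claim that every $f\in\{0,1\}^n$ satisfies
$$R_W(x;\pm f)\le\tfrac12f^{\mathsf T}Af\qquad\text{if }\kappa=\tfrac13,\tag{8}$$
$$R_W(x;\pm f)\ge\tfrac12f^{\mathsf T}Af\qquad\text{if }\kappa=-\tfrac98.\tag{9}$$
Neither side changes when a constant vector is added to the jump. Replacing $f$ by $\mathbf 1-f$ therefore shows that one sign suffices in each case. Assume $f\ne0$, and let $B=\{j:f_j=1\}$.

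*Proof of (8):* Solve $c+\frac13Mc=f$ and put $u=Mc$. Looking at the smallest and largest coordinates of $c$ shows that $0<c\le1$. On $B$ we thus have $c_j=1-u_j/3$ and $0\le u_j<3$. Also $p\cdot u=0$, so $p\cdot c=p\cdot f$.

Apply (6) with $x'=x+f$ and $y'=y+c$. Its last term is
$$\tfrac13\log\sum_jp_j\exp(u_j)\le\tfrac13\sum_jp_j\psi(u_j).$$
Using (4), and then $\psi(u)\le u^2/(2(1-u/3))$ for $0\le u<3$, we get
$$R_W(x;f)\le\sum_jp_j\Big(c_j+\frac{u_j}3\Big)\frac{\psi(u_j)}{u_j}\le\sum_{j\in B}\frac{p_ju_j}{2c_j}=\frac12\sum_j(Ac)_j\frac{f_j^2}{c_j}.$$
The discrete Picone inequality, an instance of the arithmetic–geometric mean inequality, states that
$$(c_i-c_j)\Big(\frac{f_i^2}{c_i}-\frac{f_j^2}{c_j}\Big)\le(f_i-f_j)^2 .$$
Multiplying by $-A_{ij}$ and summing over $i<j$ gives (8). $\square$

*Proof of (9):* Now $\tau=9/8<\eta$. Put
$$w=\mathbf 1_BMf,\qquad c=f+\tfrac\tau2w,\qquad u=Mc.$$
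Then $0\le w\le1/\tau$. Hence $c=0$ outside $B$, and $1\le c\le3/2$ on $B$.

Apply (7) with $x'=x-f$ and $y'=y-c$. Here
$$L_\tau(y'-x')=\tau\log\sum_jp_j\exp(-w_j/2)\le-\tfrac\tau2\,p\cdot w+\tfrac\tau8\|w\|^2,$$
with the norm of $\langle\cdot,\cdot\rangle$. By (4),
$$R_W(x;-f)\ge\sum_{j\in B}p_jc_j\frac{\psi(-u_j)}{u_j}-\frac\tau8\|w\|^2 .\tag{10}$$

For $j\in B$ we have
$$c_j\frac{\psi(-u_j)}{u_j}\ge\frac{c_ju_j}2-\frac{u_j^2}4.\tag{11}$$
If $u_j\ge0$, this follows from $\psi(-u)\ge u^2/2-u^3/6$ and $c_j\le3/2$. If $u_j=-a<0$, then $a\le M_{jj}(3/2-c_j)\le3/2-c_j$, so $c_j\le\frac32(1-a/4)$. In this case (11) follows from $\psi(a)/a\le a/2+a^2/(6(1-a/4))$.

Let $q=\langle w,Mw\rangle$. Since $0\le M\le1/\tau$, we have $\tau q\le\|w\|^2$ and $\tau\|Mw\|^2\le q$. Expanding,
$$\tfrac12\langle c,Mc\rangle=\tfrac12f^{\mathsf T}Af+\tfrac\tau2\|w\|^2+\tfrac{\tau^2}8q,$$
$$\|\mathbf 1_Bu\|^2=\big\|w+\tfrac\tau2\mathbf 1_BMw\big\|^2\le\|w\|^2+\tfrac{5\tau}4q.$$
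Substitution into (10) and (11) yields
$$R_W(x;-f)-\tfrac12f^{\mathsf T}Af\ge\Big(\frac{3\tau}8-\frac14\Big)\|w\|^2-\Big(\frac5{16}-\frac\tau8\Big)\tau q=\frac{11}{64}\big(\|w\|^2-\tau q\big)\ge0.\qquad\square$$

### E. Good Luck and Bad Luck

By (5) and (8), $\mathbb EW(N-t,b\pm Y_t)$ is nonincreasing in $t$ when $\kappa=1/3$. Differentiation under the expectation is justified because the derivatives in (5) are bounded. Using (6) with $x'=y'=b$, we obtain
$$\mathbb E\max(b\pm Y_N)\le W(N,b)\le\mathbb E\max(b+G_N)+(\eta+\tfrac13)H.$$
When $\kappa=-9/8$, the same expectation is nondecreasing by (9). Then (7) gives
$$\mathbb E\max(b\pm Y_N)+(\eta-\tfrac98)H\ge W(N,b)\ge\mathbb E\max(b+G_N)-\tfrac98H.$$
Let $\eta\downarrow0$ in the first case and $\eta\downarrow9/8$ in the second:
$$-\tfrac98H\le\mathbb E\max(b\pm Y_N)-\mathbb E\max(b+G_N)\le\tfrac13H.\tag{12}$$
These estimates combine into the following theorem.

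**Theorem 1 (Mirror).** *For every $b\in\mathbb R^n$,*
$$\big|\mathbb E\max(b-S)-\mathbb E\max(b+S)\big|\le\tfrac32H+2r\sqrt N.\tag{13}$$
*For $\beta>0$ and $\lambda=(\exp\beta-1)/\beta$,*
$$\mathbb E\max(b-S)\le\mathbb E\max(b+\lambda S)+H/\beta+(1+\lambda)r\sqrt N.\tag{14}$$

*Proof:* Apply (2) to (12) and to (3), noting that $\frac13+\frac98<\frac32$. $\square$

### F. The Luckiest Network in a Future Test

Taking $b=Ne$ in (13) gives
$$\mathbb E\max_j(2e_j-v_j)\le v_++\frac{3H}{2N}+\frac{2r}{\sqrt N}.\tag{15}$$
This leads to our main result. Let $\sigma(x)=1/(1+\exp(-x))$.

**Theorem 2 (Half-Lost Luck).** *For every family of networks and every data distribution,*
$$\mathbb Ee_J\le\frac{v_-+v_+}2+\frac{3\log n}{4N}+\frac r{\sqrt N}.\tag{16}$$
*If $r>0$, then also*
$$\theta\le\sigma\big(\min\{4\gamma,\ \gamma+2\}\big)+\frac1{\sqrt N}.\tag{17}$$
*For $0<\delta<1$, with probability at least $1-\delta$, all networks simultaneously satisfy*
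$$e_j\le\frac{v_j+\max v}2+\frac{3\log n}{4N}+\frac{1+\sqrt{\log(1/\delta)/2}}{\sqrt N}.\tag{18}$$

*Proof:* Inequality (16) follows from (15) by taking $j=J$. Changing one example changes $\frac12[\max(2e-v)-\max v]$ by at most $1/N$. McDiarmid's inequality, (15) and $r\le1$ give (18).

For (17), put $\theta'=\theta-1/\sqrt N<1$. We may assume $\theta'>1/2$. By (16), $2\theta'-1\le3\gamma/2$.

Take $b=\lambda Ne$ in (14), and bound the maximum on the left from below by its $J$th coordinate. After division by $Nr$ and multiplication by $\beta$, this gives
$$\beta\theta'-(\exp\beta-1)(1-\theta')\le\gamma.$$
Choose $\beta=\log(\theta'/(1-\theta'))$, so that $(\exp\beta-1)(1-\theta')=2\theta'-1$. Then $\beta\theta'\le\gamma+2\theta'-1$ and $\beta(1-\theta')\le2\theta'-1$. Adding the two,
$$\beta\le\gamma+2(2\theta'-1)\le\min\{4\gamma,\gamma+2\}.\qquad\square$$

### G. Pure Guessing Is Nearly Extremal

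**Theorem 3 (Pure Guess).** *For every $\gamma_0>0$ there is a sequence of families with $N\to\infty$, $\gamma\to\gamma_0$ and $\lim\theta\ge\sigma(\gamma_0)$. The coefficient $3/4$ in (16) cannot be replaced by $0.39$. The coefficient $1/3$ in (12) is optimal.*

*Proof:* Let the input be uniform on $\{1,\dots,Q\}^n$, let the label be $1$, and let network $j$ output the $j$th coordinate. The numbers of correct answers are independent binomials with mean $\mu=N/Q$.

Let $Q,\mu\to\infty$. Fix $\rho>1$, put $h(\rho)=\rho\log\rho-\rho+1$, and take $n=\lceil\exp(\mu h(\rho))\rceil$. Define $\rho'\in[0,1)$ by $h(\rho')=\min\{h(\rho),1\}$.

The binomial tail beyond $x\mu$ is $\exp(-\mu h(x)+o(\mu))$. Hence the largest and smallest counts, divided by $\mu$, tend to $\rho$ and $\rho'$ in probability and in mean. Therefore
$$\theta\to\theta_0=\frac{\rho-1}{\rho-\rho'},\qquad\gamma\to\gamma_0=\frac{h(\rho)}{\rho-\rho'} .$$
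As $\rho$ varies, $\gamma_0$ takes every positive value.

If $\log\rho\ge1$, then $\rho'=0$, and $\theta_0\ge\sigma(\gamma_0)$ reduces to $\rho\log\frac\rho{\rho-1}\le\rho-1$. This holds because the left side is at most $\rho/(\rho-1)<1.6$.

Otherwise write $\rho=\exp a$ and $\rho'=\exp(-a')$, with $0<a<1$. Then
$$a'-\log(1+a')=-a-\log(1-a).$$
If $a'$ is replaced by $2a/(2-a)$, the left side has derivative $8a/((2+a)(2-a)^2)$. This is at most the derivative $a/(1-a)$ of the right side. Hence $a'\ge2a/(2-a)$, and
$$\frac{d(\rho+\rho')}{dh}=\frac1a-\frac1{a'}\ge\frac12 .$$
Thus $\rho+\rho'-2\ge h(\rho)/2$, which gives $\log\frac{\theta_0}{1-\theta_0}\ge4\theta_0-2\ge\gamma_0$.

At $\rho=3.5$, the excess over the midpoint, divided by $H/N$, tends to $(\rho-2)/(2h(\rho))>0.397$, while $r/\sqrt N=o(H/N)$.

Finally, $\mathbb E\max(-Y_N)=(\rho-1+o(1))\mu$ by (2). Up to a common centered shift, $G_N$ has independent coordinates of variance at most $\mu$, so $\mathbb E\max G_N\le\sqrt{2\mu H}$. The ratio $(\rho-1-\sqrt{2h(\rho)})/h(\rho)$ tends to $1/3$ as $\rho\downarrow1$. $\square$

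## V. Fully Reported Post-Selection

We now ask what the other ranked errors contribute. In this section, $n\to\infty$ and $H=o(N)$. We measure errors in units of the union bound,
$$s=\sqrt{H/(2N)} .$$
Both $H/N$ and $1/\sqrt N$ are $o(s)$. The *luck* of the winner is $\ell=(e_J-v_J)/s$, and the *gap* of network $j$ is $(v_j-v_J)/s$. Random $o(1)$ terms tend to zero in probability.

**Theorem 4 (Trail of Luck).** *Fix $\varepsilon>0$. For every sequence of families, the following holds with probability tending to one. For all $g\in[0,2\ell]$, at least $n^{g(2\ell-g)-\varepsilon}$ networks have a gap within $\varepsilon$ of $g$.*

*Proof:* Put $d_j=(v_j-e_j)/s$. Hoeffding's inequality gives $\max|d_j|\le1+o(1)$. Comparing the winner with a fixed network of smallest test error, we get $e_J\le\min e+2s$ with probability tending to one.

Fix a small $\delta>0$. Divide the networks with $e_j\le\min e+2s$ into $O(1/\delta)$ groups, within each of which the test errors differ by at most $\delta s$.

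Fix a group $I$ and let $\ell_I=\mathbb E\max_I(-d_j)\in[0,1]$. By (13) with $b=0$ and McDiarmid's inequality, both $\max_I d_j$ and $\max_I(-d_j)$ equal $\ell_I+o(1)$. For fixed $\rho\in[0,1)$, let
$$\mathcal L(V)=\{j\in I:|d_j-\rho\ell_I|\le\delta\}.$$
We claim that, with probability tending to one,
$$|\mathcal L(V)|\ge n^{(1-\rho^2)\ell_I^2-\delta}.\tag{19}$$

Form $V'$ by keeping each example of $V$ independently with probability $\rho$ and redrawing it otherwise. The pair $(V,V')$ is exchangeable. Let $d'$ be computed from $V'$, and let $j^*$ maximize $d_j$ over $I$.

Given $V$, the variable $d'_{j^*}$ has mean $\rho d_{j^*}$ and variance at most $1/(2H)$. Therefore, with probability tending to one,
$$j^*\in\mathcal L(V'),\qquad d_{j^*}-\rho d'_{j^*}=(1-\rho^2)\ell_I+o(1).\tag{20}$$

Now condition on $V'$. For each $j$, the variable $Ns(d_j-\rho d'_j)$ is a sum of $N$ independent centered terms bounded by one. Their average variance is an affine function of $v'_j$, with bounded slope and with value $(1-\rho^2)e_j(1-e_j)$ at $v'_j=e_j$. With probability tending to one, it is thus at most $(1-\rho^2)/4+o(1)$ for all $j$.

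By Bernstein's inequality, the conditional probability that a given $j$ reaches the level in (20) is at most $n^{-(1-\rho^2)\ell_I^2+o(1)}$. If $\mathcal L(V')$ violates (19), a union bound over its members shows that (20) has conditional probability $o(1)$. This proves (19). The same proof applies to $-d$.

Apply (19) to every group, both signs, and a finite grid of values of $\rho$ with mesh $\delta$. In the group that contains $J$, we have $|\ell-\ell_I|\le\delta+o(1)$. For $x\in[-1,1]$, a member with $d_j=x\ell_I+O(\delta)$ has gap $(1+x)\ell+O(\delta)$. At $g=(1+x)\ell$ we have $g(2\ell-g)=(1-x^2)\ell^2$. Taking $\delta$ small relative to $\varepsilon$ completes the proof. $\square$

The next theorem shows that this parabola is attained, and that all further networks can be placed freely.

**Theorem 5 (No Other Constraint).** *Fix $\ell_0\in(0,1)$ and $R>0$. Let $m=\lceil n^{\ell_0^2}\rceil$, and prescribe any $g_{m+1},\dots,g_n\in[0,R]$. There is a sequence of families with the following properties.*

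1. *The luck is $\ell_0+o(1)$.*
2. *Network $j>m$ has gap $g_j+o(1)$, uniformly in $j$.*
3. *The first $m$ networks have gaps at most $2\ell_0+o(1)$. Any fixed open interval $O\subset(0,2\ell_0)$ contains $n^{\sup_O g(2\ell_0-g)+o(1)}$ of these gaps.*

*Proof:* Let the input $(x_0,\dots,x_m)$ be uniform on $[0,1]^{m+1}$. Network $j\le m$ errs when $x_j\le1/2$. These $m$ networks have independent binomial errors, and $\mathbb P(\pm d_j\ge x)=n^{-x^2+o(1)}$ for fixed $x>0$. Their extreme deviations are therefore $\pm\ell_0+o(1)$. Chebyshev's inequality gives the stated counts, with gaps measured from their best member.

Network $j>m$ errs when $x_0\le\frac12+(g_j-\ell_0+\varepsilon_n)s$. The empirical distribution function of $x_0$ has uniform error of order $1/\sqrt N$. Hence all these networks have $v_j=e_j+o(s)$. If $\varepsilon_n\to0$ slowly enough, the winner is among the first $m$ networks, and the three properties follow. $\square$

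This settles the value of the five percentage positions. Suppose the reported range is $Rs$. Theorem 2 and the union bound give
$$\ell\le\min\{R/2,\,1\}+o(1).\tag{21}$$
Conversely, take any positive $\ell_0<\min\{R/2,1\}$ in Theorem 5 and set $g_n=R$. Since $m=o(n)$, the limiting distribution of the gaps can be any law on $[0,R]$. Thus (21) cannot be improved at any possible values of the average and the quartiles, or of any other fixed percentiles.

## VI. Cross-Validated Post-Selection

Divide a data set $D$ of $N$ independent examples into $k\ge2$ equal folds $V_1,\dots,V_k$. Each of $n$ learners is fitted on $F_i=D\setminus V_i$. Let $v_{ji}$ and $e_{ji}$ be the validation error and test error of the resulting network, and let $\bar v_j$ and $\bar e_j$ be their averages over $i$. The Post-Selection $J$ minimizes $\bar v_j$. Let $\bar r$ be the expected range of the errors within a fold, averaged over folds.

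**Theorem 6 (Cross-Validated Report).** *For all learners,*
$$\mathbb E\bar e_J\le\frac12\,\mathbb E\Big[\bar v_J+\frac1k\sum_{i=1}^k\max_jv_{ji}\Big]+\frac{3kH}{4N}+\bar r\sqrt{\frac kN}.\tag{22}$$
*However, for fixed $k$, $n\to\infty$ and $H=o(N)$, there are learners for which, in probability,*
$$\max_j\big|\bar v_j-\tfrac12\big|=o(s),\qquad\bar e_J=\tfrac12+(1+o(1))s.$$

*Proof:* Apply (15) to fold $i$, conditionally on $F_i$. It controls a maximum over all learners, so it covers $J$ although $J$ depends on every fold. Averaging over $i$ gives (22).

For the second statement, let the input be uniform on $[0,1]^n$ and the label be $0$. For a set $C$ of examples, let $\Delta_j(C)$ be the fraction with $x_j>1/2$, minus $1/2$. Put $\varepsilon=s^{1/4}$. Learner $j$, fitted on $F$, predicts $1$ when $x_j$ is at most the threshold
$$\tfrac12+(1-\varepsilon)\Delta_j(F).$$
Its test error equals this threshold.

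With probability tending to one, all $kn$ thresholds are within $O(s)$ of $1/2$. Given $F_i$, apply Bernstein's inequality to the number of points of $V_i$ between $1/2$ and the threshold. A union bound gives, simultaneously for all $i$ and $j$,
$$v_{ji}=\tfrac12-\Delta_j(V_i)+(1-\varepsilon)\Delta_j(F_i)+O(s^{3/2}).$$
Both $\Delta_j(V_i)$ and $\Delta_j(F_i)$ average over $i$ to $\Delta_j(D)$. Hence
$$\bar v_j=\tfrac12-\varepsilon\Delta_j(D)+O(s^{3/2}),\qquad\bar e_j=\tfrac12+(1-\varepsilon)\Delta_j(D).$$
The $\Delta_j(D)$ are independent, and their extremes are $\pm(1+o(1))s$. Since $s^{3/2}=o(\varepsilon s)$, the winner has $\Delta_J(D)=(1+o(1))s$. $\square$

In this example the winner's test error exceeds even the worst cross-validated error by $(1+o(1))s$. Refitting on all of $D$ does not change that test error. The example is an extreme case of the negative correlation between cross-validated error and test error observed in [15, Sec. 7.12].

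## VII. Practical Issues

### A. What to Report

For $n=10{,}000$ and $N=50{,}000$, the union bound allows an expected luck of $0.96$ percentage points. If the expected range is $0.4$ points, (16) allows less than $0.22$. No information about correlations is needed.

One failed training run can make the range uselessly large. Such a run may be discarded on the evidence of the fit set, since all our statements are conditional on $F$. It may not be discarded because of its validation error.

The theorems also require that the networks be fixed before $V$ is examined. They do not cover hand-tuning in which earlier validation errors suggest later networks.

### B. Resources Needed for One-Sided Luck

Suppose that a developer wants $\theta'=\theta-1/\sqrt N$ to exceed one half, and put $\beta=\log(\theta'/(1-\theta'))$. By (17), this requires
$$n\ge\exp\big(Nr\max\{\beta/4,\ \beta-2\}\big).$$
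In the limit of Theorem 3, pure guessing needs at most $\exp((1+o(1))Nr\beta)$ networks. For strongly one-sided luck, no method therefore has a smaller leading exponent than pure guessing.

## VIII. Conclusions

Reporting the less lucky networks does constrain the luckiest one.

(A) Up to a remainder of order $\log n/N$ and a vanishing fraction of the range, the luckiest network falls back at most to the midpoint of the best and worst errors. The best coefficient in that remainder lies between $0.39$ and $0.75$; we have not determined it.

(B) When $1\ll\log n\ll N$, the full histogram limits luck through one parabola. Among the five percentage positions, only the two extremes matter at this scale.

(C) Under cross-validation, the worst error must be taken within each fold before the folds are averaged.
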